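# How many matches can change? A short proof of asymptotic normality for weighted double score matching in complex surveys

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted double score matching (WDSM) estimates population causal effects from survey data by matching on a propensity score and a prognostic score. Zeng et al. recently proved that the estimator is asymptotically normal with both known and estimated scores. However, estimation error moves the scores as far as the distance between matched individuals, and their control of the resulting changes requires a long Poissonization argument. We give a short, self-contained proof of both parts of their theorem, with the same variance formulas and under a subset of their conditions. The proof counts the matches that a small parameter change can alter, and converts this count into a uniform bound through an elementary maximal inequality. It works at the actual sample size and handles distance ties and empirical standardization within the same argument.

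## 1 Introduction

Matching is a common way to adjust for confounding, and in practice the matching variables are usually estimated scores. Large-sample theory must then deal with two sources of dependence. One individual can serve as a match for several others, and every match set depends discontinuously on a parameter fitted to the whole sample.

For fixed matching variables, Abadie and Imbens [1, 2] obtained asymptotic normality from moment bounds on reuse counts and a martingale representation. Chen and Han [3] identified the limiting variance in general dimension, and Shi et al. [4] derived Gaussian approximation bounds. For estimated propensity scores, Abadie and Imbens [5] used the discretization argument of Andreou and Werker [6], which Yang and Zhang [7] carried over to double scores. The recent quantile theory of Galvao et al. [8] also concerns a rounded first-stage estimator.

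Zeng et al. [9] introduced WDSM and proved a limit theorem at the unrounded estimator. To our knowledge, theirs is the only existing proof of that result. Its main difficulty is stochastic equicontinuity of the matching statistic in the score parameter. Their Web Appendix A.10 makes the sample size Poisson, divides the score space into independent families of blocks, truncates the blocks, and removes a distance cutoff over a sequence of shells. A second argument, based on inserting observations one at a time, then restores the fixed sample size uniformly in the parameter. Ties, empirical standardization, and the convergence of conditional distributions are each treated separately.

We shorten the proof in three ways. First, we apply a maximal inequality directly to the matching statistic, which removes the Poisson sample size, the blocks, the shells, and the insertion argument. The inequality adapts an interpolation idea of Ivanisvili, van Handel, and Volberg [10] and takes a few lines to prove. Related inequalities appear in Eskenazis [11] and Gordin [12], and Maurer and Pontil [13] give a different symmetrization bound for nonlinear statistics. Second, we count unstable matches by the disjointness argument of Erdős and Tetali [14]. This single count also disposes of ties. Third, we obtain the conditional variance from a law of large numbers for squared summands, so no conditional distribution has to converge.

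Several ingredients are retained from Zeng et al. and proved again here. They are the enlarged matching radius, the annulus bound for near ties, the change of variables that gives the drift, and the use of dyadic grids. We also keep their two-point Poisson limit for reuse coefficients, which follows Penrose and Yukich [15].

Section 2 defines the estimator and lists the assumptions. Section 3 states the theorem, and Section 4 discusses its scope. The Appendix contains the complete proof.

## 2 Notation and Assumptions

### 2.1 Setup and estimand

A superpopulation with law $P_\Omega$ has covariates $X$, a binary treatment $Z$, and integrable potential outcomes $Y(0),Y(1)$, of which $Y=Y(Z)$ is observed. The target is the population average treatment effect (PATE), $\tau=E_\Omega\{Y(1)-Y(0)\}$. Under retrospective sampling, an individual is selected with known probability $\pi_Z(X)$ and receives the weight $W=1/\pi_Z(X)$. We write $P$ and $E$ for probability and expectation given selection, and put $\bar w=EW$. The data are $O_i=(X_i,Z_i,Y_i)$, $i=1,\dots,n$.

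For $\theta=(\alpha,\beta_0,\beta_1)$, the raw double score for arm $z$ is
$$r_z(X;\theta)=\big(\operatorname{expit}(X^\top\alpha),\,X^\top\beta_z\big)^\top .$$
The estimator $\hat\theta$ has limit $\theta^*$ and is based on the estimating function
$$U(\theta)=\begin{pmatrix}WX\{Z-\operatorname{expit}(X^\top\alpha)\}\\ (1-Z)X(Y-X^\top\beta_0)\\ ZX(Y-X^\top\beta_1)\end{pmatrix}.$$
Write $U=U(\theta^*)$, $\Gamma=E\{\partial U(\theta^*)/\partial\theta^\top\}$, $\Sigma_U=E(UU^\top)$, and $\Sigma_{\theta^*}=\Gamma^{-1}\Sigma_U\Gamma^{-\top}$.

Let $D_z$ be $r_z(X;\theta^*)$ with each coordinate centered and scaled by its limiting constants. Define
$$m_z(d)=E_\Omega\{Y(z)\mid D_z=d\},\qquad \tau_D=m_1(D_1)-m_0(D_0),\qquad \varepsilon=(2Z-1)\{Y-m_Z(D_Z)\}.$$
Our residual $\varepsilon$ includes the treatment sign.

### 2.2 The WDSM estimator and its error decomposition

Individual $i$ is matched with replacement to the set $\mathcal J(i)$ of its $M$ nearest neighbors in arm $z=1-Z_i$, with $M$ fixed. Distance is Euclidean in the standardized score for arm $z$, and ties may be broken by any measurable rule. The within-match weights and reuse coefficients are
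$$\lambda_{ij}=\frac{W_j\mathbf 1\{j\in\mathcal J(i)\}}{\sum_{l\in\mathcal J(i)}W_l},\qquad K_j=\sum_iW_i\lambda_{ij}.$$
We set $\lambda_{ij}=0$ if arm $1-Z_i$ has fewer than $M$ members, an event whose probability tends to zero. With $\bar W=n^{-1}\sum_iW_i$, the estimator and its matching discrepancy are
$$\hat\tau=\frac1{n\bar W}\sum_i(2Z_i-1)W_i\Big(Y_i-\sum_j\lambda_{ij}Y_j\Big),$$
$$B=\frac1{n\bar W}\sum_{i,j}(2Z_i-1)W_i\lambda_{ij}\big\{m_{Z_j}(D_{Z_j,i})-m_{Z_j}(D_{Z_j,j})\big\}.$$
The bias-corrected estimator is $\hat\tau^{\rm BC}=\hat\tau-\hat B$, where $\hat B$ is a regression estimate of $B$ on the same match sets.

Put $g_0(O)=W(\tau_D-\tau+\varepsilon)$. When both arms have at least $M$ members, substituting $Y=m_Z(D_Z)+(2Z-1)\varepsilon$ and using $\sum_j\lambda_{ij}=1$ gives
$$\sqrt n(\hat\tau^{\rm BC}-\tau)=\frac1{\bar W\sqrt n}\sum_j\{g_0(O_j)+K_j\varepsilon_j\}+\sqrt n(B-\hat B).\tag{1}$$

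### 2.3 Regularity conditions

**Assumption 1 (Sampling and Matching).**

(a) The observations are independent with law $P$, both arms have positive probability, and the sampling probabilities are bounded away from zero. Thus $1\le W\le w_{\max}<\infty$.

(b) For each $z$, the score $D_z$ has a bounded density $f_z$ supported on a compact convex set $\mathcal S_z\subset\mathbb R^2$ with nonempty interior. Its density given $Z=z$ is bounded away from zero on $\mathcal S_z$.

(c) $E(\varepsilon\mid Z,W,D_0,D_1)=0$.

(d) $E\tau_D^2<\infty$, and $E|\varepsilon|^p<\infty$ for some $p>2$.

(e) $\sqrt n(B-\hat B)\to_p0$ for the estimator under consideration.

The next two assumptions are needed only for estimated scores.

**Assumption 2 (First-Stage Estimation).**

(a) $X$ is bounded and $EY^2<\infty$.

(b) $EU=0$, the matrices $\Gamma$ and $\Sigma_U$ are nonsingular, $\hat\theta\to_p\theta^*$, and $\sum_iU_i(\hat\theta)=o_p(\sqrt n)$.

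(c) Each fitted score coordinate is standardized by its sample mean and standard deviation, weighted by a fixed bounded nonnegative function of $O$ with positive mean. The population versions at $\theta^*$ have positive variance and define $D_z$.

(d) The density of $r_z(X;\theta)$ given $Z=z$ is bounded uniformly over $\theta$ near $\theta^*$.

**Assumption 3 (Residual Means).** One of the following holds.

(a) $E(\varepsilon\mid X,Z)=0$.

(b) The covariates split as $X=(V,L)$ with $V\in\mathbb R^3$, and
$$S_\theta:=(X^\top\alpha,X^\top\beta_0,X^\top\beta_1)^\top=A_\theta V+A'_\theta L,\qquad\det A_{\theta^*}\ne0.$$
Put $S=S_{\theta^*}$. Conditionally on $(Z,W)$, let $\nu$ be the law of $L$, and suppose that $S$ given $L=l$ has a density $f(s,l)$. Define
$$a(s,l)=f(s,l)E(\varepsilon\mid S=s,L=l,Z,W),\qquad\bar f(s)=\int f(s,l)\,\nu(dl).$$
There are a compact set $\mathcal C$ and an open set $\mathcal C'\supset\mathcal C$ such that $a(\cdot,l)$ has a $C^2$ version on $\mathbb R^3$ supported in $\mathcal C$, and $f(\cdot,l)$ is $C^1$ on $\mathcal C'$. Uniformly in $(Z,W)$,
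$$\int\big\{\|a(\cdot,l)\|_{C^2(\mathbb R^3)}+\|f(\cdot,l)\|_{C^1(\mathcal C')}\big\}\nu(dl)\le C,\qquad\inf_{\mathcal C'}\bar f\ge c>0.$$

These conditions follow from those of Zeng et al. Assumption 1 is contained in their Web Appendix A.5.1–A.5.3, with the remainder condition for fitted scores in A.5.4. Assumptions 2 and 3 are contained in the conditions that A.5.4 draws from A.3.1 and A.3.10–A.3.12. There, $EY^2<\infty$ follows from Lipschitz continuity of $m_z$ and the residual moment. Exact roots are automatically consistent, because $U(\theta)$ is the gradient of a concave criterion and $\Gamma$ is nonsingular. Assumption 3(b) is their joint signed-density condition, and 3(a) is their alternative case of correct prognostic means.

Their theorem also requires that either the propensity model or both prognostic models be correct. As they do, we assume the centering condition 1(c) explicitly. Once it holds, the proof makes no further use of model correctness.

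## 3 Asymptotic Results

### 3.1 The limiting reuse coefficient and the drift

Given an observation $O$ with $Z=z$ and $D_z=d$, place a point with treatment $z$ and weight $W$ at the origin of $\mathbb R^2$. Add an independent Poisson process of constant intensity $f_z(d)$, with independent marks drawn from the law of $(Z,W)$ given $D_z=d$. Match each point in arm $1-z$ to its $M$ nearest points in arm $z$, and let $K$ be the reuse coefficient of the origin. The law of $K$ given $O$ depends only on $(Z,W,D_Z)$. Lemma A2 shows that each of its conditional moments is bounded.

Under Assumption 3(a), set $\dot m=0$. Under 3(b), let $\Lambda_\theta=A_{\theta^*}A_\theta^{-1}A'_\theta-A'_{\theta^*}$, and let $\dot\Lambda_h$ be its derivative at $\theta^*$ in direction $h$. Define the bounded random vector $\dot m$ by
$$h^\top\dot m=-\frac1{\bar f(S)}\int\nabla_sa(S,l)^\top\dot\Lambda_hl\,\nu(dl)\quad\text{for }S\in\mathcal C,\tag{2}$$
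and by $\dot m=0$ otherwise. Finally, put
$$\phi=\frac{g_0(O)+K\varepsilon}{\bar w},\qquad\gamma_1=E(\phi U),\qquad d_R=\frac{E(K\dot m)}{\bar w}.$$
These are the cross-covariance vector and the local matching drift coefficient of Zeng et al., with their sums over the two arms written as single expectations.

### 3.2 Asymptotic normality

**Theorem 1 (Asymptotic Normality of the Retrospective PATE Estimator; Zeng et al. [9]).** Suppose that Assumption 1 holds.

**(i) Known scores.** We have $\sqrt n\{\hat\tau^{\rm BC}(\theta^*)-\tau\}\Rightarrow\mathcal N(0,V_R)$, where $V_R=V_{H,R}+V_{E,R}$,
$$V_{H,R}=\frac{\operatorname{Var}\{W(\tau_D-\tau)\}}{\bar w^2},\qquad V_{E,R}=\frac{E\{(W+K)^2\varepsilon^2\}}{\bar w^2}=\operatorname*{plim}_{n\to\infty}\frac{\sum_j(W_j+K_j)^2v_j}{n\bar W^2},$$
and $v_j=\operatorname{Var}(Y_j\mid Z_j,W_j,D_{0,j},D_{1,j})$.

**(ii) Estimated scores.** If Assumptions 2 and 3 also hold, then $\sqrt n\{\hat\tau^{\rm BC}(\hat\theta)-\tau\}\Rightarrow\mathcal N(0,V_{R,\rm adj})$, where
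$$V_{R,\rm adj}=V_R-\gamma_1^\top\Sigma_U^{-1}\gamma_1+\tilde\gamma_2^\top\Sigma_{\theta^*}\tilde\gamma_2,\qquad\tilde\gamma_2=d_R-\Gamma^\top\Sigma_U^{-1}\gamma_1.$$

The proof has two parts. At a deterministic parameter within $O(n^{-1/2})$ of $\theta^*$, the summands in (1) are independent given the matching variables, and the Lindeberg–Feller theorem applies. To reach the fitted parameter, we show that a parameter change of size $\eta/\sqrt n$ affects only $O(n\eta^\gamma)$ individuals, for any $\gamma<1$ and $1/n\le\eta\le1$. The maximal inequality turns this count into a bound that is summable over dyadic values of $\eta$.

## 4 Discussion

The proof shows that several conditions of Zeng et al. are unnecessary for Theorem 1. We do not use their continuity and envelope conditions on the density of $V$ given $(L,Y,Z)$, or their second set of signed-density conditions for the separate arms. We also do not need the bias-correction remainder to vanish along deterministic local parameter sequences. The first stage enters only through its linear expansion, so the same proof covers the unweighted propensity fit used under prospective sampling.

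The other limitations of the original theorem remain. Observations are treated as independent, and a negligible bias-correction remainder is assumed. When only the propensity model is correct, residual centering is an additional restriction. We have not revisited the effect on the treated or the validity of the bootstrap.

# Supporting Information: Appendix

## A Technical details

We begin by deducing Theorem 1 from two propositions. Proposition A1, proved in Sections A.1–A.3, gives the limit at deterministic parameters. Proposition A2, proved in Sections A.4–A.5, shows that the fitted parameter can be rounded.

Besides the classical limit theorems and Lebesgue differentiation, we use two textbook facts.

- Point processes $\Pi_n$ converge in distribution to $\Pi$, in the vague topology, if $Ee^{-\int\varphi\,d\Pi_n}\to Ee^{-\int\varphi\,d\Pi}$ for every continuous $\varphi\ge0$ with compact support [16, Chapter 16].
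- For independent uniform signs $\omega_j$ and a finite set $\mathcal A\subset\mathbb R^n$ [17, Section 2.5],
$$E\max_{y\in\mathcal A}\Big|\sum_j\omega_jy_j\Big|\le\sqrt{2\log(2|\mathcal A|)}\,\max_{y\in\mathcal A}\|y\|_2.\tag{A1}$$

Centering constants cancel from distances. The match sets therefore depend on the fit only through $\vartheta\in\mathbb R^k$, the vector formed by $\theta$ and the four scales. Write $\vartheta=\vartheta^*+u/\sqrt n$, and let $h(u)$ be the $\theta$-block of $u$. Let $D_z(u)$ be the corresponding score with the limiting centers, and let $K_j(u)$ be the corresponding reuse coefficient. Put
$$T_n(u)=\frac1{\bar w\sqrt n}\sum_j\{g_0(O_j)+K_j(u)\varepsilon_j\}.$$

The index $u$ ranges over a fixed cube $Q$ centered at zero with integer vertices. Constants $c,C$ may depend on $Q$, and $n$ is taken sufficiently large. For known scores, take $Q=\{0\}$ and omit all derivative terms; Sections A.1–A.3 then use only Assumption 1.

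At any deterministic $u$, Assumption 1(b) or 2(d) makes ties a null event, so the pairs $(O_j,K_j(u))$ are exchangeable. We write $[u]_m$ for $u$ with each coordinate rounded to a nearest multiple of $2^{-m}$.

### Proof of the main-text theorem

Inverse probability weighting gives $E\{W(\tau_D-\tau)\}=\bar wE_\Omega(\tau_D-\tau)=0$. With Assumption 1(c), this shows that $Eg_0=0$. Since the law of $K$ given $O$ depends only on $(Z,W,D_Z)$, Assumption 1(c) also gives $E\{(W+K)\varepsilon\mid Z,W,D_0,D_1\}=0$. Hence $E\phi=0$ and $E\phi^2=V_{H,R}+V_{E,R}$. By (1), Assumption 1(e), and $\bar W\to_p\bar w$, it suffices to find the limit of $T_n$ at the relevant index.

*Known scores.* Proposition A1 with $u_n=0$ gives $T_n(0)\Rightarrow\mathcal N(0,E\phi^2)$. By Lemma A2,
$$n^{-1}\sum_j(W_j+K_j)^2\varepsilon_j^2\to\bar w^2V_{E,R}\quad\text{in }L^1.$$
Conditioning on all the variables $(Z_i,W_i,D_{0,i},D_{1,i})$ preserves this limit and replaces $\varepsilon_j^2$ by $v_j$. This proves (i).

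*Estimated scores.* The Jacobian of $U(\theta)$ is bounded and Lipschitz in $\theta$, so Taylor expansion gives
$$\sqrt n(\hat\theta-\theta^*)=-\Gamma^{-1}n^{-1/2}\sum_iU_i+o_p(1).$$
Each fitted scale is a smooth function of sample averages evaluated at $\hat\theta$. The summands and their first two derivatives are bounded near $\theta^*$. The delta method therefore gives
$$\hat u:=\sqrt n(\hat\vartheta-\vartheta^*)=n^{-1/2}\sum_i\psi(O_i)+o_p(1),$$
where $\psi$ is centered and square integrable, and $h(\psi)=-\Gamma^{-1}U$.

Let $(G,G')$ be centered Gaussian with the covariance of $(\phi,\psi)$. Apply Proposition A1 with $g=g_0+\bar w\,t^\top\psi$ for each $t\in\mathbb R^k$. The Cramér–Wold device gives, for every fixed $v$,
$$(T_n(v),\hat u)\Rightarrow(G+d_R^\top h(v),G').$$
Each coordinate of $G'$ either has a density or is identically zero. Thus $G'$ almost surely avoids the boundaries of the rounding cells. For bounded continuous $\varphi$, it follows that
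$$E\varphi\{T_n([\hat u]_m)\}=\sum_{v\in2^{-m}\mathbb Z^k}E\big[\varphi\{T_n(v)\}\mathbf 1\{[\hat u]_m=v\}\big]\to E\varphi\{G+d_R^\top h([G']_m)\}.$$
Here tightness of $\hat u$ reduces the sum to finitely many terms, up to an arbitrarily small error.

By Proposition A2 for both arms, and tightness again, $T_n(\hat u)-T_n([\hat u]_m)$ vanishes in probability as $n\to\infty$ and then $m\to\infty$. Hence $T_n(\hat u)\Rightarrow G+d_R^\top h(G')$. This limit is centered normal with variance
$$E(\phi-d_R^\top\Gamma^{-1}U)^2=V_R-2d_R^\top\Gamma^{-1}\gamma_1+d_R^\top\Sigma_{\theta^*}d_R.$$
Expanding $\tilde\gamma_2^\top\Sigma_{\theta^*}\tilde\gamma_2$ shows that this equals $V_{R,\rm adj}$. ∎

### A.1 Candidate matches

Fix $z$. Call the members of arm $z$ *donors* and the others *recipients*. Put $x_i(u)=\sqrt nD_{z,i}(u)$ and $x_i=x_i(0)$. The scores have bounded derivatives in $\vartheta$, so for some constant $c_0$,
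$$|x_i(u)-x_i|\le c_0,\qquad|x_i(u)-x_i(v)|\le c_0\|u-v\|_\infty\qquad(u,v\in Q).$$

For a recipient $i$, let $\rho_i$ be the distance from $x_i$ to its $(M+1)$th nearest donor, with $\rho_i=\infty$ if there is none. Join $i$ to every donor $j$ with $|x_i-x_j|\le\rho_i+4c_0$, and call $|x_i-x_j|$ the length of that edge. This graph does not depend on $u$.

If $\rho_i<\infty$, then at every $u\in Q$ at least $M+1$ donors lie within $\rho_i+2c_0$ of $x_i(u)$, and every donor not joined to $i$ is farther away. If $\rho_i=\infty$, all donors are joined to $i$. In either case, *the matches of $i$ are determined by ranking its graph neighbors, even after one other observation is deleted.*

Let $\mathcal N_s(j)$ be the set of vertices within $s$ steps of $j$, including $j$. Define
$$N_j=|\mathcal N_3(j)|,\qquad b_j=2w_{\max}|\mathcal N_1(j)|\max_{l\in\mathcal N_2(j)}|\varepsilon_l|.$$
Every donor satisfies $K_j(u)\le w_{\max}N_j$.

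**Lemma A1 (Size of the candidate graph).** The following bounds hold.

(a) A given vertex lies on an edge longer than $R$ with probability at most $Ce^{-cR^2}$.

(b) $E(N_j^r\mid O_j)\le C_r$ for every positive integer $r$.

(c) $E\sum_jb_j^p\le Cn$.

*Proof.* Condition on the observations in a set $I$ of at most $n/2$ indices. Suppose that $I$ contains a recipient $i$ and a donor $j$ at distance $t>4c_0$. If they are joined, the open disc of radius $t-4c_0$ about $x_i$ contains at most $M$ donors.

By convexity, shrinking $\sqrt n\mathcal S_z$ toward $x_i$ shows that this disc meets $\sqrt n\mathcal S_z$ in an area of at least $c(t-4c_0)^2$. The number $\beta$ of donors outside $I$ that fall in the disc is therefore binomial, with mean at least $c(t-4c_0)^2$. Since $P(\beta\le M)\le2^ME2^{-\beta}\le2^Me^{-E\beta/2}$, we obtain
$$P\{i\text{ and }j\text{ are joined}\mid(O_l)_{l\in I}\}\le Ce^{-c|x_i-x_j|^2}.\tag{A2}$$
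Enlarging $C$ covers $t\le4c_0$. Each $x_i$ has density at most $C/n$, so summing (A2) over $i$ and integrating over $|x_i-x_j|>R$ proves (a).

For (b), fix a labeled tree that contains $j$ and has $e$ edges, where $1\le e\le3r$. Apply (A2) to its longest edge. Given the observations at its vertices, the tree is present in the graph with probability at most
$$C\prod_{\{i,l\}\text{ an edge of the tree}}\exp(-c|x_i-x_l|^2/e).$$
Integrate out the leaves other than $j$ one at a time. Each contributes at most $C_r/n$. There are at most $C_rn^e$ such trees. Given $O_j$, the expected number of trees in the graph that contain $j$ and have at most $3r$ edges is therefore bounded. Every $r$-tuple from $\mathcal N_3(j)$ lies in one of these trees, and each tree contains at most $(3r+1)^r$ such tuples. This proves (b).

Finally,
$$\sum_jb_j^p\le C\sum_l|\varepsilon_l|^p\sum_{j\in\mathcal N_2(l)}|\mathcal N_1(j)|^p\le C\sum_l|\varepsilon_l|^pN_l^{p+1}.$$
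Conditioning each term on $O_l$ gives (c). ∎

### A.2 Averages of reuse coefficients

**Lemma A2 (Law of large numbers).** Let $u_n\to u$ be deterministic, let $g(O)$ be integrable, and let $r\ge0$ be an integer. Then $E(K^r\mid O)\le C_r$, and
$$\frac1n\sum_jK_j(u_n)^rg(O_j)\to E\{K^rg(O)\}\quad\text{in }L^1.$$

*Proof.* We may suppose that $g$ vanishes outside arm $z$.

*Local limit.* Let $\dot D$ be the derivative of $D_z$ with respect to $\vartheta$ at $\vartheta^*$. The mark $\Xi=(Z,W,\dot D)$ lies in a compact set. Take a countable dense family of continuous functions $\chi$ on that set. Almost every $d$ is a Lebesgue point of all the functions $x\mapsto f_z(x)E\{\chi(\Xi)\mid D_z=x\}$. At such a point,
$$nP\big[(\sqrt n(D_z-d),\Xi)\in\cdot\,\big]\to f_z(d)\,dy\otimes P(\Xi\in\cdot\mid D_z=d)\quad\text{vaguely}.$$

Condition on a donor $O_1$ with $D_{z,1}=d$. Uniformly in $O_i$,
$$x_i(u_n)-x_1(u_n)=\sqrt n(D_{z,i}-d)+(\dot D_i-\dot D_1)u+o(1).$$
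For each value of the mark, the middle term is a bounded translation, which preserves Lebesgue measure. Let $\mu_{n,1}$ be $n$ times the conditional law of $(x_i(u_n)-x_1(u_n),Z_i,W_i)$. It follows that $\mu_{n,1}$ converges vaguely to the intensity $\mu_1$ of the Poisson process in Section 3.1, whatever the value of $u$.

Now condition on two donors $O_1,O_2$, and define $\mu_{n,2}$ and $\mu_2$ in the same way. Their scores are almost surely distinct, so bounded windows around $x_1(u_n)$ and $x_2(u_n)$ are eventually disjoint. For continuous $\varphi_1,\varphi_2\ge0$ with compact support, the joint Laplace functional of the samples seen from these two points is then
$$\Big\{1-\frac1n\sum_{l=1}^2\int(1-e^{-\varphi_l})\,d\mu_{n,l}\Big\}^{n-2}\to\prod_{l=1}^2\exp\Big\{-\int(1-e^{-\varphi_l})\,d\mu_l\Big\}.$$
The two configurations thus converge to independent Poisson processes.

*Averaging.* Let $K_j^R$ be the part of $K_j(u_n)$ contributed by recipients within distance $R$ of $x_j(u_n)$, capped at $R$. Define $K^R$ likewise. The limiting process has infinitely many donors, no distance ties, and no point on the circle of radius $R$. This truncated coefficient is therefore almost surely continuous in the configuration. Hence, given $(O_1,O_2)$, the pair $(K_1^R,K_2^R)$ converges to independent variables with the respective conditional laws of $K^R$.

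For bounded $g$, exchangeability and bounded convergence show that $n^{-1}\sum_j(K_j^R)^rg(O_j)$ has mean tending to $E\{(K^R)^rg\}$ and variance tending to zero. For bounded $g\ge0$, Lemma A1(b) bounds this limit by $C_rEg$. Since $K^R\uparrow K$, we get $E(K^r\mid O)\le C_r$.

By Lemma A1(a) and (b), $P\{Z_1=z,\ K_1^R\ne K_1(u_n)\}\to0$ as $R\to\infty$, uniformly in $n$. Cauchy–Schwarz and Lemma A1(b) then remove the truncation. Finally, replacing $g$ by a bounded $g'$ changes both sides of the assertion by at most $C_rE|g-g'|$ in $L^1$. ∎

### A.3 Limits at deterministic local parameters

Fix a deterministic sequence $u_n\to u$ and write $h=h(u)$. Let $\mathcal F_n$ be generated by the matching variables $(Z_j,W_j,D_{0,j}(u_n),D_{1,j}(u_n))$, $j\le n$. Given $\mathcal F_n$, the coefficients $K_j=K_j(u_n)$ are fixed and the observations are independent. Put $\bar\varepsilon_j=E(\varepsilon_j\mid\mathcal F_n)$.

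**Lemma A3 (Conditional residual mean).** We have $\|\sqrt n\,\bar\varepsilon_j-h^\top\dot m_j\|_{L^\infty}\to0$. Consequently, for each $z$,
$$\frac1{\sqrt n}\sum_{j:Z_j=z}K_j\bar\varepsilon_j\to h^\top E\{\mathbf 1(Z=z)K\dot m\}\quad\text{in }L^1.\tag{A3}$$

*Proof.* For known scores, and under Assumption 3(a), $\bar\varepsilon_j=0$. Under 3(b), put $\theta=\theta^*+h(u_n)/\sqrt n$ and drop the index $j$. The two double scores carry the same information as $S_\theta$, and hence as $A_{\theta^*}A_\theta^{-1}S_\theta=S+\Lambda_\theta L$. Therefore
$$\bar\varepsilon=\frac{\int a\{S+\Lambda_\theta(L-l),l\}\,\nu(dl)}{\int f\{S+\Lambda_\theta(L-l),l\}\,\nu(dl)},\qquad\sqrt n\,\Lambda_\theta\to\dot\Lambda_h.$$

Choose $\delta>0$ so that the $2\delta$-neighborhood of $\mathcal C$ lies in $\mathcal C'$. Since $L$ is bounded, all shifts in this ratio are eventually shorter than $\delta$. If $S$ is at distance at least $\delta$ from $\mathcal C$, both $\bar\varepsilon$ and $\dot m$ vanish. Otherwise the denominator is $\bar f(S)+O(n^{-1/2})$, with $\bar f(S)\ge c$.

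Assumption 1(c) and continuity give $\int a(s,l)\,\nu(dl)=0$ for every $s$, so also $\int\nabla_sa(s,l)\,\nu(dl)=0$. By Taylor's formula, the numerator is
$$-\int\nabla_sa(S,l)^\top\Lambda_\theta l\,\nu(dl)+O(n^{-1}).$$
All errors are uniform, and comparison with (2) proves the first claim. Lemma A2 then gives (A3). ∎

**Proposition A1 (Local central limit theorem).** If $g(O)$ is centered and square integrable, then
$$\frac1{\sqrt n}\sum_j\{g(O_j)+K_j(u_n)\varepsilon_j\}\Rightarrow\mathcal N\big(h^\top E(K\dot m),\,\sigma^2\big),\qquad\sigma^2=E(g+K\varepsilon)^2.$$

*Proof.* Put $\zeta_j=g(O_j)+K_j\varepsilon_j$ and $\bar g_j=E\{g(O_j)\mid\mathcal F_n\}$. Then $\bar\zeta_j:=E(\zeta_j\mid\mathcal F_n)=\bar g_j+K_j\bar\varepsilon_j$. Every subsequence has a further subsequence along which $E\bar g_1^2$ converges, say to $\sigma_0^2$. It suffices to work along such a subsequence.

For each $n$, the $\bar g_j$ are independent, identically distributed, and centered. Their squares are uniformly integrable, because they are conditional expectations of a fixed square-integrable variable. The Lindeberg–Feller theorem, the weak law of large numbers, and Lemmas A2 and A3 give
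$$\frac1{\sqrt n}\sum_j\bar\zeta_j\Rightarrow\mathcal N\big(h^\top E(K\dot m),\sigma_0^2\big),\qquad\frac1n\sum_j\bar\zeta_j^2\to_p\sigma_0^2.$$
By Lemma A2, $n^{-1}\sum_j\zeta_j^2\to\sigma^2$ in $L^1$. Conditional expectation is a contraction on $L^1$, so
$$\frac1n\sum_j\operatorname{Var}(\zeta_j\mid\mathcal F_n)=E\Big(\frac1n\sum_j\zeta_j^2\,\Big|\,\mathcal F_n\Big)-\frac1n\sum_j\bar\zeta_j^2\to_p\sigma^2-\sigma_0^2.$$

Lemma A1(b) bounds $E|K_j\varepsilon_j|^p$. The variables $(\zeta_j-\bar\zeta_j)^2$ are therefore uniformly integrable, which gives the conditional Lindeberg condition. By conditional independence,
$$E\Big[\exp\Big\{\frac{\mathrm it}{\sqrt n}\sum_j(\zeta_j-\bar\zeta_j)\Big\}\,\Big|\,\mathcal F_n\Big]\to_pe^{-t^2(\sigma^2-\sigma_0^2)/2}.$$
Multiply by $\exp(\mathrm itn^{-1/2}\sum_j\bar\zeta_j)$ and take expectations. The two variances add to $\sigma^2$, which does not depend on the subsequence. ∎

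### A.4 A maximal inequality

The next lemma applies to arbitrary functions of independent observations. Its proof adapts the argument of Ivanisvili et al. [10] from the discrete cube.

**Lemma A4 (Maximal inequality for sparse differences).** Let $(\Phi_e)_{e\in\mathcal E}$ be finitely many integrable functions of $O_1,\dots,O_n$. For each $e$ and $j$, let $\Phi_e^{-j}$ be a function that does not involve $O_j$. Suppose that $|\Phi_e-\Phi_e^{-j}|\le b_j$, and that for each $e$ at most $q$ of these $n$ differences are nonzero. The bounds $b_j$ and $q$ may depend on the data. Then, for $p>2$,
$$E\max_e|\Phi_e-E\Phi_e|\le C_p\sqrt{\log(2|\mathcal E|)}\,(Eq)^{1/2-1/p}\Big(E\sum_jb_j^p\Big)^{1/p}.$$

*Proof.* Regard $\Phi$ and $\Delta_j=\Phi-\Phi^{-j}$ as vectors indexed by $\mathcal E$. Let $\mathbf O$ denote the sample and $\mathbf O'$ an independent copy. Let $\xi_j$ be Bernoulli$(t)$ variables, independent of each other and of both samples. Form $\mathbf O^\xi$ by taking $O_j$ when $\xi_j=1$ and $O'_j$ otherwise. Differentiating the Bernoulli probabilities gives
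$$\frac d{dt}E_\xi\Phi(\mathbf O^\xi)=E_\xi\sum_j\frac{\xi_j-t}{t(1-t)}\Phi(\mathbf O^\xi)=E_\xi\sum_j\frac{\xi_j-t}{t(1-t)}\Delta_j(\mathbf O^\xi).$$
The second equality holds because $\Phi^{-j}(\mathbf O^\xi)$ does not depend on $\xi_j$. For each fixed $\xi$, the sample $\mathbf O^\xi$ has the law of $\mathbf O$. Integrating over $t$ and applying Jensen's inequality therefore gives
$$E\|\Phi-E\Phi\|_\infty\le E\|\Phi(\mathbf O)-\Phi(\mathbf O')\|_\infty\le\int_0^1E\Big\|\sum_j(\xi_j-t)\Delta_j(\mathbf O)\Big\|_\infty\frac{dt}{t(1-t)}.$$

By Jensen's inequality again, we may replace $\xi_j-t$ by $\xi_j-\xi'_j$, where $\xi'$ is an independent copy. This difference has the law of $\omega_j\chi_j$, where $\omega_j$ is a uniform sign and $\chi_j$ is an independent Bernoulli$\{2t(1-t)\}$ variable. Apply (A1) to the signs. Hölder's inequality, first over $j$ and then in expectation, gives
$$\begin{aligned}E\max_e\Big(\sum_j\chi_j\Delta_{j,e}^2\Big)^{1/2}&\le E\Big\{q^{1/2-1/p}\Big(\sum_j\chi_jb_j^p\Big)^{1/p}\Big\}\\&\le(Eq)^{1/2-1/p}\Big\{2t(1-t)E\sum_jb_j^p\Big\}^{1/p}.\end{aligned}$$
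The result follows because $\int_0^1\{t(1-t)\}^{1/p-1}dt<\infty$. ∎

### A.5 Unstable matches and rounding

Return to the fixed arm $z$ and the graph of Section A.1. Put
$$F(u)=\sum_{j:Z_j=z}K_j(u)\varepsilon_j=\sum_{i:Z_i\ne z}W_i\sum_j\lambda_{ij}(u)\varepsilon_j.$$
Let $F^{-j}(u)$ be the same statistic with observation $j$ deleted and all other scores unchanged. Let $Q_m=Q\cap2^{-m}\mathbb Z^k$, so that $|Q_m|\le C2^{km}$. Almost surely there are no ties at any grid point $v$.

Deleting $j$ affects only the terms of recipients in $\mathcal N_1(j)$. Before and after the deletion, these terms involve only residuals from $\mathcal N_2(j)$. Hence
$$|F(v)-F^{-j}(v)|\le b_j.\tag{A4}$$

For $v\in Q_m$, say that a recipient $i$ and two distinct donors $j,l$ form a *near tie* if
$$\big|\,|x_i(v)-x_j(v)|-|x_i(v)-x_l(v)|\,\big|\le4c_02^{-m}.$$
Call $i$ *unstable* if it forms a near tie with two of its graph neighbors. Let $\mathcal U_m(v)$ consist of the unstable recipients and their neighbors.

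Any other recipient ranks its neighbors in the same strict order at every $u\in Q$ with $\|u-v\|_\infty\le2^{-m}$. Its matches are therefore the same at $u$ and at $v$, with or without a deletion. For such $u$ and any tie rule,
$$|F(u)-F(v)|\le\sum_{i\in\mathcal U_m(v)}b_i.\tag{A5}$$
If $u$ is also a grid point, then
$$F(u)-F^{-j}(u)=F(v)-F^{-j}(v)\qquad\text{for }j\notin\mathcal U_m(v).\tag{A6}$$

**Lemma A5 (Number of unstable matches).** Let $q_m=\max_{v\in Q_m}|\mathcal U_m(v)|$. For every $\gamma\in(0,1)$,
$$Eq_m\le C_\gamma n2^{-\gamma m}\qquad\text{whenever }1\le2^m\le n.$$

*Proof.* Put $\eta=2^{-m}$ and $R=\eta^{-(1-\gamma)/5}$, and fix an integer $r\ge5k/(1-\gamma)$. Call a near tie $(i,j,l)$ *short* if $|x_i-x_j|\le R$.

Given $O_i$, the condition $|x_i-x_j|\le R$ has probability at most $CR^2/n$. Given $O_i$ and such an $O_j$, a near tie places $x_l(v)$ in an annulus of area at most $CR\eta$. By Assumption 2(d), this has probability at most $CR\eta/n$. The expected number of short near ties at $v$ is therefore at most $\mu=CnR^3\eta$, and we may take $\mu\ge1$.

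Choose a largest family of short near ties at $v$ with pairwise disjoint index sets, and let $t_v$ be its size. Whether a triple is a short near tie depends only on its own three observations. Counting ordered $r$-tuples of disjoint triples and using independence gives
$$E\{t_v(t_v-1)\cdots(t_v-r+1)\}\le\mu^r.$$
Thus $Et_v^r\le C_r\mu^r$, and
$$E\max_{v\in Q_m}t_v\le C|Q_m|^{1/r}\mu\le CR\mu.$$

Let $H_v$ contain the $3t_v$ indices of the chosen family and all vertices on edges longer than $R$. An unstable recipient either lies on such an edge or belongs to a short near tie with two of its neighbors. By maximality, that triple meets the chosen family. Every unstable recipient is thus within one step of $H_v$, and
$$|\mathcal U_m(v)|\le\sum_{j\in H_v}N_j\le R|H_v|+\sum_jN_j\mathbf 1(N_j>R).$$
Lemma A1(a) and (b) now give
$$Eq_m\le Cn\big(R^5\eta+Re^{-cR^2}+R^{-r}\big)\le Cn\eta^\gamma,$$
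because $R^5\eta=\eta^\gamma$ and $R^{-r}\le\eta$. ∎

**Proposition A2 (Rounding the fitted parameter).** For any sequence of random indices $\hat u$ and any $\delta>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}P\big\{\hat u\in Q,\ |F(\hat u)-F([\hat u]_m)|>\delta\sqrt n\big\}=0.$$

*Proof.* Since $p>2$, we can choose $\gamma<1$ with $\gamma(1-1/p)>1/2$. Put $m_n=\lfloor\log_2n\rfloor$.

*Passage to the finest grid.* By (A5) and Hölder's inequality, every $u\in Q$ satisfies
$$|F(u)-F([u]_{m_n})|\le q_{m_n}^{1-1/p}\Big(\sum_jb_j^p\Big)^{1/p}.$$
By Lemmas A1(c) and A5, the right side has expectation at most $Cn^{1-\gamma(1-1/p)}=o(\sqrt n)$.

*Passage between grids.* Write $\tilde F=F-EF$. For $s<m_n$, let $\mathcal E_s$ be the set of pairs $(v,v')\in Q_s\times Q_{s+1}$ with $\|v-v'\|_\infty\le2^{-s}$. There are at most $C2^{ks}$ such pairs.

Apply Lemma A4 to the functions $F(v')-F(v)$. By (A4), deleting observation $j$ changes each of them by at most $2b_j$. By (A6), at most $q_s$ deletions change any one of them. Lemmas A1(c) and A5 give
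$$E\max_{\mathcal E_s}|\tilde F(v')-\tilde F(v)|\le C\sqrt n\,\sqrt{s+1}\;2^{-\gamma s(1/2-1/p)}.$$
Since $([u]_s,[u]_{s+1})\in\mathcal E_s$, telescoping yields
$$\frac1{\sqrt n}E\max_{u\in Q}|\tilde F([u]_{m_n})-\tilde F([u]_m)|\le C\sum_{s\ge m}\sqrt{s+1}\;2^{-\gamma s(1/2-1/p)}.$$
The right side does not depend on $n$ and tends to zero as $m\to\infty$.

*Means.* By (A3), $n^{-1/2}EF(u_n)\to h(u)^\top E\{\mathbf 1(Z=z)K\dot m\}$ whenever $u_n\to u$ in $Q$. Since $Q$ is compact and the limit is linear, the convergence is uniform on $Q$. Hence
$$\frac1{\sqrt n}\max_{u\in Q}|EF([u]_{m_n})-EF([u]_m)|\le C2^{-m}+o(1).$$
Adding the three bounds and applying Markov's inequality completes the proof. ∎
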